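# Weighted Envy-Freeness Beyond Additivity: SumAvg-Envy-Freeness up to One Resource for XOS Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For agents with equal weights, an allocation that is envy-free up to one resource always exists. With unequal weights, the standard weighted version of this guarantee holds for additive utilities but fails for very simple submodular ones. We show that SumAvg-envy-freeness, recently proposed by Liu and Xiao, gives an optimal replacement. For XOS utilities and arbitrary weights, there is always a complete allocation that is SumAvg-envy-free up to one resource and gives every agent her weighted proportional share, less the value of her best single resource. There is also a complete allocation with the same envy guarantee and at least one third of the maximum weighted Nash welfare. The first allocation can be found in polynomial time with an XOS oracle, and with value queries for submodular utilities. Conversely, consider all concepts that compare two bundles after scaling by a function of the ratio of their owners' weights. Among them, SumAvg-envy-freeness is the strongest one compatible with either guarantee for XOS utilities, even if any fixed number of resources and any constant factor may be lost. For subadditive utilities, it is no longer compatible with either.

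## 1 Introduction

Envy-freeness asks that no agent prefer another agent's bundle to her own. With indivisible resources it cannot always be met, and the usual substitute is envy-freeness up to one resource (EF1). A basic theorem of Lipton et al. [13] states that a complete EF1 allocation exists for all monotonic utility functions.

In many applications the agents have different entitlements, which are modeled by weights. Chakraborty et al. [4] studied weighted envy-freeness, under which the value of each bundle is divided by the weight of its owner. They proved that its up-to-one relaxation can always be met for additive utilities. They also showed that this fails for two agents with submodular utilities, and left open which envy concept is appropriate beyond additivity. One could return to EF1, but EF1 ignores the weights and may leave a heavy agent far below her entitlement.

Liu and Xiao [14] introduced *SumAvg-envy-freeness*. Under this concept, an agent envies another only if she does so in both the unweighted and the weighted sense. They proposed it as a fallback for additive instances, and showed experimentally that it can be met much more often than either of the older concepts.

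In this paper, we show that their concept marks the exact limit of what can be guaranteed for XOS utilities. Up to one resource, it can always be achieved while respecting the weights, in the sense of either weighted proportional shares or weighted Nash welfare. No stronger comparison based on the ratio of two weights has this property.

XOS utilities include all monotonic submodular utilities [11]. They also cover the preferences behind both scenarios of [14], namely additive agents and agents who can use only one house, and these may be mixed in a single instance.

### 1.1 More Related Work

**Weighted Models.** For additive utilities, our two existence results follow from earlier work. A picking sequence gives the share guarantee [5], and maximizing weighted Nash welfare gives the welfare guarantee without loss [4].

For submodular utilities, the closest work is by Montanari et al. [16], who proposed two families of concepts. The first can be met for matroid-rank utilities, but not for all submodular ones. The second can be met for all submodular utilities, but it counts only the *marginal* value of the other bundle. It can therefore allow an agent to value the bundle of an agent of equal weight at twice her own. It is incomparable with our concept, which is exactly EF1 between agents of equal weight. For XOS utilities, Hoefer et al. [10] obtained weighted proportionality up to one resource, without an envy guarantee.

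**Equal Weights.** Barman and Suzuki [3] proved that EF1 is compatible with half of the maximum Nash welfare for subadditive utilities. For equal weights, this is stronger than our Theorem 2. Feige and Fine [8] combined EF1 with a constant fraction of the maximin share for submodular utilities. Mackenzie and Suzuki [15] showed that EF1 and Pareto optimality are incompatible in that class.

**Techniques.** Handing out minimal envied sets, and passing them along cycles, goes back to Chaudhury et al. [6, 7]. Barman and Suzuki [3] took such sets from inside the bundles of a reference allocation, and used shortest envied prefixes to obtain polynomial time. Envy under budget constraints that are given in the input is studied in [2, 12]. Our instances have no budgets, and the algorithm creates its own prices. The accounting of these prices resembles the bidding game of Babaioff et al. [1]. As in [10], we measure shares by an additive function supporting the set of all resources.

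## 2 Our Model and Contributions

Following [14], we refer to unweighted envy-freeness as *Sum-envy-freeness* and to the weighted concept of [4] as *Avg-envy-freeness*. An allocation $\pi$ is SumAvg-envy-free exactly when
$$u_i(\pi_i)\ \ge\ \min\{1,w_i/w_j\}\cdot u_i(\pi_j)$$
for all agents $a_i$ and $a_j$. Thus, the Sum condition applies toward agents who are not heavier, and the Avg condition applies toward heavier agents.

### 2.1 Envy-Freeness up to One Resource

The first example shows why neither of the two older concepts is suitable.

**Example 1.** There are 100 resources and three agents with weights $0.1$, $0.3$ and $0.6$. Agents $a_1$ and $a_3$ value a bundle by its size. Agent $a_2$ needs only one resource and values every nonempty bundle at 1.

The weighted proportional shares of $a_1$ and $a_3$ are 10 and 60. Under EF1, agent $a_3$ receives at most 50 resources. If $a_1$ receives two or more resources, then $a_2$ Avg-envies $a_1$ even after one resource is removed or copied. In contrast, bundles of sizes 15, 1 and 84 are SumAvg-envy-free and give every agent her full share.

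We relax the two halves of the concept in standard ways. Toward an agent who is not heavier, we require EF1. Toward a heavier agent, we require Avg-envy-freeness after the value of one of that agent's resources is added to one's own utility. The latter is the condition WEF$(0,1)$ of [5]. We call the resulting concept SAEF1. The next example explains why a resource is added rather than removed in the second case.

**Example 2.** There are $n\ge 6$ agents and $n$ resources, and everybody values a bundle by its size. Agent $a_1$ has half of the total weight. Her share less one resource is $n/2-1\ge 2$. If she receives this much, then some agent receives nothing. That agent envies $a_1$ in both senses even after a resource is removed.

Such an allocation also has Nash welfare zero. Hence the share guarantee and the welfare guarantee have to be treated separately.

### 2.2 Existence and Computation

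In Section 4, we prove two results for XOS utilities and arbitrary weights.

1. There is a complete SAEF1 allocation in which every agent receives her weighted proportional share, less the value of her best resource. It can be computed in polynomial time with an XOS oracle (Theorem 1).
2. There is a complete SAEF1 allocation with at least $1/3$ of the maximum weighted Nash welfare. With the same oracle, any allocation can be converted into a complete SAEF1 allocation in polynomial time, losing a factor of at most $3+\delta$ (Theorem 2).

In Section 5, we consider every concept of the form $u_i(\pi_i)\ge\varphi(w_i/w_j)\,u_i(\pi_j)$. We call it *attainable* if, up to a fixed number of resources, it can always be combined with a constant fraction of the shares or of the Nash welfare. For XOS utilities, it is attainable if and only if $\varphi(t)\le\min\{1,t\}$ for all $t$ (Theorem 3). For subadditive utilities, $\varphi(t)=\min\{1,t\}$ is not attainable (Theorem 4). Table 1 summarizes the results.

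| Preference Type | Sum | Avg | SumAvg |
|---|---|---|---|
| additive | no (Thm. 3) | yes [5] | yes [4, 5] |
| submodular | no | no (Thm. 3, cf. [4]) | **yes (Thms. 1, 2)** |
| XOS | no | no | **yes (Thms. 1, 2)** |
| subadditive | no | no | **no (Thm. 4)** |

*Table 1. Attainability of the three concepts for arbitrary weights. The main new entries are in boldface.*

## 3 Preliminaries

An instance has agents $A=\{a_1,\dots,a_n\}$ and a set $R$ of $m\ge1$ indivisible resources. Agent $a_i$ has a weight $w_i>0$, where $\sum_i w_i=1$. She also has a monotonic utility function $u_i:2^R\to\mathbb R_{\ge0}$ with $u_i(\emptyset)=0$. We write $u_i(r)$ for $u_i(\{r\})$ and $S-r$ for $S\setminus\{r\}$. For $Q\neq\emptyset$, let $\hat u_i(Q)=\max_{r\in Q}u_i(r)$, and let $\hat u_i=\hat u_i(R)$.

An *allocation* $\pi=(\pi_1,\dots,\pi_n)$ consists of pairwise disjoint bundles. It is *complete* if their union is $R$. Its *weighted Nash welfare* is $\mathrm{NW}(\pi)=\prod_i u_i(\pi_i)^{w_i}$, and $\mathrm{OPT}$ denotes the maximum of this quantity over all allocations.

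**Definition 1.** A *clause* of $u$ for a set $S$ is a non-negative additive function $c$, zero outside $S$, such that $c(S)=u(S)$ and $c(T)\le u(T)$ for all $T\subseteq R$. The function $u$ is *XOS* if it has a clause for every set. It is *subadditive* if $u(S\cup T)\le u(S)+u(T)$ for all $S$ and $T$.

Every XOS function is subadditive. An *XOS oracle* returns a clause for a given set. For a monotonic submodular function, the marginal values along any ordering of $S$ form a clause for $S$ [11], so value queries suffice.

Let $K\ge2$ be such that every positive value of each $u_i$ is at least $u_i(R)/K$. By *polynomial time* we mean that the number of operations and oracle calls is polynomial in $n$, $m$ and $\log K$. For integer utilities, one can take $K=\max\{2,\max_i u_i(R)\}$.

**Definition 2.** An allocation $\pi$ is *SumAvg-envy-free up to one resource* (SAEF1) if, for all distinct $a_i,a_j$ with $\pi_j\ne\emptyset$, there is $r\in\pi_j$ such that
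$$u_i(\pi_i)\ge u_i(\pi_j-r)\qquad\text{if } w_i\ge w_j, \tag{1}$$
$$\frac{u_i(\pi_i)+u_i(r)}{w_i}\ge\frac{u_i(\pi_j)}{w_j}\qquad\text{if } w_i<w_j. \tag{2}$$

Our main computational problem is the following.

---
**SAEF1-Share-Allocation**

**Instance:** Weighted agents $A$, resources $R$, and XOS utility functions $u_1,\dots,u_n$.

**Task:** Find a complete SAEF1 allocation $\pi$ with $u_i(\pi_i)\ge w_iu_i(R)-\hat u_i$ for every agent $a_i$.

---

The share requirement is a lower bound on utility. Unlike the usual definition of weighted proportionality up to one resource [4], it does not require the subtracted resource to lie outside the agent's bundle.

We use two simple facts. The first is the up-to-one form of the *inheritability* property of [14].

**Observation 1.** *Let the utilities be subadditive. If $w_i<w_j$, then the inequality in (1) implies the inequality in (2). Moreover, every SAEF1 allocation satisfies $u_i(\pi_i)+\hat u_i\ge\min\{1,w_i/w_j\}\,u_i(\pi_j)$ for all $i,j$.*

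*Proof.* By subadditivity, the inequality in (1) gives $u_i(\pi_i)+u_i(r)\ge u_i(\pi_j)$. Both claims follow. ∎

**Observation 2.** *Let $c$ and $p$ be non-negative additive functions on $Q\ne\emptyset$, and let $0<t<1$. In polynomial time, we can find $S\subseteq Q$ with $p(S)\le t\,p(Q)$ and $c(S)\ge t\,c(Q)-\max_{r\in Q}c(r)$.*

*Proof.* Consider the fractional knapsack problem with values $c$, sizes $p$ and capacity $t\,p(Q)$. Taking a fraction $t$ of every resource is feasible, so the optimum is at least $t\,c(Q)$. The greedy optimal solution takes at most one resource fractionally. We drop that resource. ∎

## 4 Allocations under XOS Utilities

In this section, all utilities are XOS. We fix a linear order on $R$. A *prefix* of a set consists of its first $\ell$ resources, for some $\ell\ge1$.

Firstly, we show that it is enough to find an incomplete allocation. Then we describe a procedure that is shared by both main algorithms.

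### 4.1 Completing an allocation

Ordinary envy-cycle elimination need not preserve SAEF1. A bundle that is acceptable in the hands of a heavy agent may become unacceptable when it moves to a light one. We therefore trim such a bundle before it moves.

**Property 1.** *Given an SAEF1 allocation, we can find in polynomial time a complete SAEF1 allocation in which no agent has lower utility.*

*Proof.* With respect to the current allocation $\pi$, agent $a_i$ *envies* a set $Q$ if $u_i(Q)>u_i(\pi_i)$. A set $Q$ is *safe* if it is empty, or if every agent $a_i$ has some $r\in Q$ with $u_i(Q-r)\le u_i(\pi_i)$. While some resource is unallocated, we perform one of the following steps.

(a) If some bundle is envied by nobody, we add an unallocated resource to it.

(b) Otherwise, every bundle is envied. Let $O_j=\pi_j$ if $\pi_j$ is safe, and let $O_j$ be the shortest envied prefix of $\pi_j$ if it is not. In both cases $O_j$ is safe and envied. Choose an agent $a_{f(j)}$ who envies $O_j$. By monotonicity, $f(j)\ne j$. The map $f$ has a cycle. Simultaneously for all $j$ on this cycle, we replace the bundle of $a_{f(j)}$ by $O_j$. The resources in $\pi_j\setminus O_j$ become unallocated.

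No utility decreases, so safe sets stay safe. Every bundle assigned in (a) or (b) is safe. Thus, each bundle is either safe or an input bundle that is still with its original owner. In the first case, Definition 2 holds for this bundle by Observation 1. In the second case, it holds because it held in the input.

It remains to bound the number of steps. The number of unsafe bundles never increases, and it decreases whenever the cycle in (b) contains an unsafe bundle. So there are at most $n$ such steps, and they divide the run into at most $n+1$ periods. Each period has at most $m$ steps of type (a). Every other step only permutes the bundles and reduces the number of pairs $(i,j)$ such that $a_i$ envies $\pi_j$. Hence at most $n^2$ of these steps occur in a row, and there are $O(n^3m)$ steps in total. ∎

### 4.2 Proposals

We will put prices on the resources and treat the weights as budgets. An agent proposes to take a set that she can afford. If a lighter agent objects, Observation 2 shows that the objector can afford a part of the set that improves her own position.

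Fix $0<\varepsilon\le1/m$, and let $\beta=(1+\varepsilon)^n$. A *state* consists of an allocation $\pi$ together with the following data.

- Every agent $a_i$ has a *level* $v_i\ge0$ and is either *waiting* or *served*. A served agent has $v_i=u_i(\pi_i)$. A waiting agent has an empty bundle, and her level is a utility that has been promised to her.
- There is a family of pairwise disjoint nonempty sets of resources, called *lots*. Every lot has an agent as its *sponsor*. An agent is *eligible* for a lot if her weight is at least that of its sponsor. Resources in no lot are *free*.
- Every nonempty bundle is a prefix of a lot for which its owner is eligible. The owner is the *tenant* of this lot.

Any two prefixes of a lot intersect, so a lot has at most one tenant. The state is *settled* if every lot has a tenant.

We say that $a_i$ *objects* to giving a nonempty set $Q$ to $a_k$ if
$$w_i<w_k\quad\text{and}\quad v_i+\hat u_i(Q)<\frac{w_i}{w_k}\,u_i(Q).$$
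A state is *valid* if the following two conditions hold for every lot $L$.

- **(V1)** No agent objects to giving any prefix of $L$ to the sponsor of $L$.
- **(V2)** If $a_j$ is the tenant of $L$ and $r$ is the last resource of $\pi_j$, then $u_i(\pi_j-r)\le v_i$ for every agent $a_i$ eligible for $L$.

Both conditions are preserved when levels increase.

**Property 2.** *In a valid state with no waiting agent, $\pi$ is SAEF1.*

*Proof.* Let $\pi_j$ be a prefix of a lot with sponsor $a_k$, so that $w_k\le w_j$. Consider another agent $a_i$, and recall that $v_i=u_i(\pi_i)$.

If $w_i\ge w_k$, then (V2) gives the inequality in (1), which suffices by Observation 1. If $w_i<w_k$, then $w_i<w_j$, and (V1) gives
$$u_i(\pi_i)+\hat u_i(\pi_j)\ge\frac{w_i}{w_k}u_i(\pi_j)\ge\frac{w_i}{w_j}u_i(\pi_j).$$
This is (2). ∎

A *price function* is a non-negative additive function $p$ on $R$. A state is *affordable at $p$* if $p(L)\le\beta w_k$ whenever $L$ is a lot with sponsor $a_k$. Lowering prices preserves affordability. In a settled state, distinct lots have distinct tenants, and each tenant is served and at least as heavy as the sponsor. So if a settled state is affordable at $p$, and $F$ is its set of free resources, then
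$$p(R)\le p(F)+\beta\sum_{a_j\text{ served}}w_j. \tag{3}$$

A set $Z$ is *attractive* to a waiting agent $a_i$ if $u_i(Z)>v_i$. It is attractive to a served agent $a_i$ if $u_i(Z)>(1+\varepsilon)v_i$. An attractive set is nonempty.

---
**Propose**$(a_k,Z,p)$

**Requirement:** The state is valid, settled and affordable at $p$. The set $Z$ consists of free resources, is attractive to $a_k$, and satisfies $p(Z)\le w_k$.

1. While some agent $a_i$ objects to giving some prefix $Q$ of $Z$ to $a_k$:
   - Let $t=\min\{1,(1+\varepsilon)w_i/w_k\}$.
   - If $t=1$, let $S=Q$. Otherwise, obtain $S$ from Observation 2, using $p$ and a clause of $u_i$ for $Q$.
   - Replace $(a_k,Z)$ by $(a_i,S)$.
2. Make $Z$ a lot with sponsor $a_k$.
3. While some lot $L$ has no tenant:
   - If $u_j(L)\le v_j$ for every eligible agent $a_j$, delete the lot. Its resources become free.
   - Otherwise, let $Q$ be the shortest prefix of $L$ such that $u_j(Q)>v_j$ for some eligible agent $a_j$. Replace the bundle of one such agent $a_j$ by $Q$, set $v_j=u_j(Q)$, and mark her served. Her previous lot, if any, loses its tenant.

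---

**Property 3.** *Propose runs in polynomial time and ends in a valid, settled state that is affordable at $p$. Levels never decrease, and served agents stay served. There are never more than $n+1$ lots. The new lot is attractive to its sponsor when it is created.*

*Proof.* Consider one round of Step 1. We claim that $u_i(S)>(1+\varepsilon)v_i$, so that $S$ is attractive to $a_i$.

If $t<1$, let $c$ be the clause used. Then $c(Q)=u_i(Q)$ and $c(r)\le\hat u_i(Q)$ for all $r\in Q$. Since $a_i$ objects,
$$u_i(S)\ge c(S)\ge t\,u_i(Q)-\hat u_i(Q)>(1+\varepsilon)\bigl(v_i+\hat u_i(Q)\bigr)-\hat u_i(Q)\ge(1+\varepsilon)v_i.$$
If $t=1$, the objection gives $u_i(Q)>v_i+\hat u_i(Q)$. By subadditivity, $\hat u_i(Q)\ge u_i(Q)/m\ge\varepsilon v_i$. This proves the claim.

In both cases, $p(S)\le t\,p(Q)\le(1+\varepsilon)(w_i/w_k)\,p(Z)$. So the ratio $p(Z)/w_k$ grows by a factor of at most $1+\varepsilon$ in each round. The weight $w_k$ strictly decreases, so there are fewer than $n$ rounds. Thus, the new lot has price at most $\beta w_k$ and is attractive to its sponsor. It satisfies (V1) because the loop has stopped.

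In Step 3, a move strictly raises the level of the moving agent. The choice of the shortest prefix gives (V2). Each move fills one lot and vacates at most one other. So at most one lot has no tenant at any time, and there are at most $n+1$ lots.

Finally, the lots are disjoint, so together they have at most $m$ prefixes. During one call, an agent never takes the same prefix twice, since her level strictly increases with each move. Therefore Step 3 makes at most $nm$ moves, and it ends in a settled state. ∎

A call may improve utilities only very slightly, because another agent can take the new lot before its sponsor does. The number of calls is nevertheless small. The reason is that a lot is kept until its sponsor has gained substantially.

**Property 4.** *Any sequence of consecutive calls to Propose, with arbitrary price functions, has length $O(n^2\varepsilon^{-1}\log K)$.*

*Proof.* We define the *rank* of an agent $a_i$ as follows. It is $0$ if she is waiting, and $1$ if she is served with $v_i=0$. Otherwise it is
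$$2+\bigl\lfloor\log_{1+\varepsilon}\bigl(Kv_i/u_i(R)\bigr)\bigr\rfloor .$$
Ranks never decrease, and they take $O(\varepsilon^{-1}\log K)$ values.

Consider a lot $L$ with sponsor $a_k$ that is created by one of the calls and is later deleted. At its creation, $L$ was attractive to $a_k$. At its deletion, $v_k\ge u_k(L)$, because the sponsor is eligible. So in between, either $a_k$ has changed from waiting to served, or her level has risen above $1+\varepsilon$ times its old value. In both cases her rank has increased.

Label each created lot by its sponsor and her rank at that time. When a lot is created, no earlier lot with the same label can have been deleted, since the sponsor still has the same rank. By Property 3, each label is therefore used at most $n+1$ times. There are $O(n\varepsilon^{-1}\log K)$ labels, and each call creates one lot. ∎

### 4.3 Weighted proportional shares

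We now prove our first main result. The prices are set only by waiting agents, and these agents hold nothing. Each unit of weight is therefore counted only once, which is why no constant factor is lost.

**Theorem 1.** *For XOS utilities and arbitrary weights, there is a complete SAEF1 allocation $\pi$ with*
$$u_i(\pi_i)\ge w_iu_i(R)-\hat u_i\qquad\text{for every agent }a_i.$$
*It can be found in polynomial time with an XOS oracle.*

*Proof.* Let $\varepsilon=1/(2nm)$. Then $\beta\le e^{1/(2m)}\le1+1/m$. For each agent $a_i$, let $c_i$ be a clause of $u_i$ for $R$, and let
$$\tau_i=w_iu_i(R)-\max_{r\in R}c_i(r)\ \ge\ w_iu_i(R)-\hat u_i.$$
We start with empty bundles and no lots. An agent with $\tau_i>0$ is waiting at level $\tau_i$. Every other agent is served at level $0$. This state is valid, settled and affordable at all prices.

Suppose that the set $W$ of indices of waiting agents is nonempty. For $i\in W$, define the *bid* $b_i(r)=c_i(r)/u_i(R)$. Then $b_i(R)=1$, and hence $\max_r b_i(r)\ge1/m$. Let
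$$p(r)=\max_{i\in W}b_i(r).$$
The set $W$ only shrinks. So prices only decrease from call to call, and the current state is affordable at $p$.

Partition the set $F$ of free resources into sets $F_i$ for $i\in W$, by assigning each resource to one of its highest bidders. We claim that $c_k(F_k)>\tau_k$ for some $k\in W$. Suppose not. Then for every $i\in W$,
$$p(F_i)=b_i(F_i)\le\frac{\tau_i}{u_i(R)}=w_i-\max_r b_i(r)\le w_i-\frac1m .$$
Let $x=\sum_{i\in W}w_i>0$. We have $p(R)\ge b_i(R)=1$ for any $i\in W$. By (3),
$$1\le p(R)\le\Bigl(x-\frac1m\Bigr)+\Bigl(1+\frac1m\Bigr)(1-x)=1-\frac xm<1.$$
This contradiction proves the claim.

Let $Z$ be the shortest prefix of $F_k$ with $c_k(Z)>\tau_k$. Since $u_k(Z)\ge c_k(Z)$, this set is attractive to $a_k$. By its minimality,
$$c_k(Z)\le\tau_k+\max_r c_k(r)=w_ku_k(R).$$
Hence $p(Z)=b_k(Z)\le w_k$, and we can call Propose$(a_k,Z,p)$.

Thus, a further call is possible as long as some agent is waiting. By Property 4, all agents are served after polynomially many calls. At that point $\pi$ is SAEF1 by Property 2. Levels have not decreased, so $u_i(\pi_i)=v_i\ge\tau_i$ for all $i$. We finish by applying Property 1. ∎

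### 4.4 Weighted Nash welfare

For the second result, each agent sets the prices on her own bundle in a reference allocation. She lowers them as her utility grows.

**Theorem 2.** *For XOS utilities and arbitrary weights, there is a complete SAEF1 allocation $\pi$ with $\mathrm{NW}(\pi)\ge\mathrm{OPT}/3$. Moreover, given an XOS oracle, any allocation $\sigma$ and any $0<\delta\le1$, we can find a complete SAEF1 allocation $\pi$ with*
$$\mathrm{NW}(\pi)\ge\frac{\mathrm{NW}(\sigma)}{3+\delta}$$
*in time polynomial in $n$, $m$, $\log K$ and $1/\delta$.*

*Proof.* We first prove the second statement. If $\mathrm{NW}(\sigma)=0$, we use Theorem 1. So assume that $u_i(\sigma_i)>0$ for all $i$. Let $\varepsilon=\delta/(8nm)$. Then $\beta\le e^{\delta/8}\le1+\delta/4$.

Let $c_i$ be a clause of $u_i$ for $\sigma_i$, and let $r_i\in\sigma_i$ maximize $c_i(r)$. Initially, each agent $a_i$ is served with the bundle $\{r_i\}$, which is a lot sponsored by herself. Nobody objects to a single resource, so this state is valid and settled. At all later times,
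$$v_i\ge u_i(r_i)\ge\max_r c_i(r)>0. \tag{4}$$

For the current levels, define
$$p(r)=\frac{w_i\,c_i(r)}{(2+\varepsilon)v_i}\qquad\text{for }r\in\sigma_i,$$
and let $p(r)=0$ for resources that $\sigma$ leaves unallocated. By (4), the initial state is affordable at $p$. Levels never decrease, so prices never increase.

Let $F$ be the current set of free resources. Suppose that $c_k(F\cap\sigma_k)>(1+\varepsilon)v_k$ for some $k$. Let $Z$ be the shortest prefix of $F\cap\sigma_k$ with $c_k(Z)>(1+\varepsilon)v_k$. This set is attractive to $a_k$. By (4), we have $c_k(Z)\le(2+\varepsilon)v_k$, and so $p(Z)\le w_k$. We call Propose$(a_k,Z,p)$, update the prices, and repeat.

By Property 4, this process stops after polynomially many calls. At that point $c_i(F\cap\sigma_i)\le(1+\varepsilon)v_i$ for all $i$, and hence $p(F)\le(1+\varepsilon)/(2+\varepsilon)$. By (3),
$$\sum_i w_i\frac{u_i(\sigma_i)}{v_i}=(2+\varepsilon)\,p(R)\le 1+\varepsilon+(2+\varepsilon)\beta\le3+\delta.$$
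The weighted AM–GM inequality now gives
$$\frac{\mathrm{NW}(\sigma)}{\mathrm{NW}(\pi)}=\prod_i\Bigl(\frac{u_i(\sigma_i)}{v_i}\Bigr)^{w_i}\le3+\delta.$$
The allocation $\pi$ is SAEF1 by Property 2, and we complete it by Property 1.

For the first statement, take an optimal $\sigma$ and let $\delta$ tend to $0$. There are finitely many allocations, so the best complete SAEF1 allocation has welfare at least $\mathrm{OPT}/3$. ∎

Feng et al. [9] gave a randomized polynomial-time constant-factor approximation of $\mathrm{OPT}$ for monotonic submodular utilities and arbitrary weights, using value queries. We can take its output as $\sigma$.

**Corollary 1.** *Let the utilities be monotonic and submodular, and given by value oracles. Then SAEF1-Share-Allocation can be solved in polynomial time. A complete SAEF1 allocation with a constant fraction of $\mathrm{OPT}$ can be found in randomized polynomial time.*

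Some loss of welfare is unavoidable.

**Example 3.** Take three agents of equal weight. Let $u_1(S)=|S|$, and let $u_2(S)=u_3(S)=m^2+|S|$ for $S\ne\emptyset$. These utilities are submodular. SAEF1 forces $|\pi_2|,|\pi_3|\ge|\pi_1|-1$, and so $|\pi_1|\le(m+2)/3$. Without this constraint, $a_1$ can receive $m-2$ resources and the others one each. Letting $m$ grow shows that the factor $1/3$ in Theorem 2 cannot be replaced by any number above $3^{-1/3}$.

## 5 Stronger Concepts and More General Utilities

In this section, we show that SumAvg-envy-freeness cannot be strengthened, and that XOS cannot be replaced by subadditive. The following definition is deliberately generous, which makes the negative results stronger.

**Definition 3.** Let $\varphi:\mathbb R_{>0}\to\mathbb R_{\ge0}$ and $d\ge0$. An allocation $\pi$ is *$\varphi$-envy-free up to $d$ resources* if, for all distinct $a_i,a_j$,
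$$u_i(\pi_i)+d\,\hat u_i\ge\varphi(w_i/w_j)\,\bigl(u_i(\pi_j)-d\,\hat u_i\bigr). \tag{5}$$
The function $\varphi$ is *attainable* for a class of utilities if there are constants $d\ge0$ and $\alpha>0$ with the following property. Every instance with utilities in the class has an allocation, not necessarily complete, that satisfies (5) and at least one of these conditions:

- **(S)** $u_i(\pi_i)+d\,\hat u_i\ge\alpha\,w_iu_i(R)$ for every agent $a_i$;
- **(N)** $\mathrm{NW}(\pi)\ge\alpha\,\mathrm{OPT}$.

Sum-, Avg- and SumAvg-envy-freeness correspond to $\varphi(t)=1$, $\varphi(t)=t$ and $\varphi(t)=\min\{1,t\}$, respectively.

Both theorems below use a *ladder* with parameters $1<\gamma<\rho$ and an integer height $h\ge1$. Its agents form groups $G_0,\dots,G_h$ with $|G_\ell|=\lceil\rho^{h-\ell}\rceil$. Let $D=\sum_\ell|G_\ell|\rho^\ell$. Each agent in $G_\ell$ has weight $\rho^\ell/D$, and there are $m=\lceil2D\rceil$ resources. Define
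$$z_\ell=6(h+1)\gamma^\ell .$$
We call an allocation *slow* if the following holds for every $\ell<h$: whenever some agent of $G_\ell$ has at most $z_\ell$ resources, every agent of $G_{\ell+1}$ has at most $z_{\ell+1}$ resources.

**Property 5.** *Fix $\gamma$, $\rho$, $d$ and $\alpha$, and let $h$ be sufficiently large. If $|S|\le u_i(S)\le2|S|$ for all agents and all sets, then every slow allocation violates both (S) and (N).*

*Proof.* We have $\rho^h\le|G_\ell|\rho^\ell\le2\rho^h$, and so $D\le2(h+1)\rho^h$. Hence every group has total weight at least $1/(2h+2)$.

The average bundle size in $G_0$ is at most $m/\rho^h\le3D/\rho^h\le z_0$. So some agent of $G_0$ has at most $z_0$ resources. By induction, for each $\ell\ge1$, every agent of $G_\ell$ has at most $z_\ell$ resources.

For an agent $a_i\in G_h$, we get $u_i(\pi_i)+d\,\hat u_i\le2z_h+2d$, whereas $w_iu_i(R)\ge2\rho^h$. Since $\gamma<\rho$, condition (S) fails for large $h$.

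For (N), there are enough resources to give $\lceil\rho^\ell\rceil\le2\rho^\ell$ of them to every agent of every group $G_\ell$. Each such agent then has utility at least $\rho^\ell$. Under $\pi$, the arithmetic mean of the utilities in $G_\ell$ is at most $2z_\ell$, and so is their geometric mean. Let $x_\ell$ be the total weight of $G_\ell$. Then $\sum_\ell\ell x_\ell\ge h/4$, and
$$\frac{\mathrm{NW}(\pi)}{\mathrm{OPT}}\le\prod_{\ell=0}^h\Bigl(\frac{2z_\ell}{\rho^\ell}\Bigr)^{x_\ell}\le12(h+1)\Bigl(\frac\gamma\rho\Bigr)^{h/4}.$$
This is less than $\alpha$ for large $h$. ∎

**Theorem 3.** *A function $\varphi$ is attainable for XOS utilities if and only if $\varphi(t)\le\min\{1,t\}$ for all $t>0$. The same characterization holds for monotonic submodular utilities and for matroid-rank utilities.*

*Proof.* Suppose that $\varphi(t)\le\min\{1,t\}$ for all $t$. By Theorem 1 and Observation 1, $\varphi$ is attainable for XOS utilities with $d=\alpha=1$. It is then also attainable for the two subclasses.

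Now suppose that $y=\varphi(t)>\min\{1,t\}$ for some $t$, and fix any $d$ and $\alpha$. We construct an instance with matroid-rank utilities in which every allocation satisfying (5) violates both (S) and (N).

*Case 1: $y>1$.* Take two agents with $w_1/w_2=t$. Choose a positive integer $q$ with $y(q-d)>q+d$. Let $u_1(S)=\min\{|S|,q\}$ and $u_2(S)=|S|$. If $|\pi_2|\ge q$, then (5) fails for $a_1$. So both agents have utility at most $q$, whatever the number of resources. As $m$ grows, both $w_2u_2(R)=w_2m$ and $\mathrm{OPT}\ge q^{w_1}(m-q)^{w_2}$ tend to infinity. Hence (S) and (N) fail for large $m$.

*Case 2: $y\le1$.* Then $t<y\le1$. Take a ladder with $\rho=1/t$ and $1/y<\gamma<\rho$, and let $u_i(S)=|S|$ for all agents. Suppose that some agent of $G_\ell$ has at most $z_\ell$ resources. The ratio of her weight to the weights in $G_{\ell+1}$ is $t$. By (5), every agent of $G_{\ell+1}$ has at most
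$$\frac{z_\ell+d}{y}+d$$
resources. Since $z_\ell\ge6(h+1)$ and $\gamma>1/y$, this is at most $\gamma z_\ell=z_{\ell+1}$ for all $\ell$ when $h$ is large. So the allocation is slow, and Property 5 applies. ∎

Our algorithm uses the fact that, under an XOS utility, a fraction $t$ of the price of a bundle buys a fraction $t$ of its value, up to one resource. This can fail for subadditive utilities, and the next theorem shows that the guarantees themselves then fail.

**Theorem 4.** *The function $\varphi(t)=\min\{1,t\}$ is not attainable for subadditive utilities, even if every utility depends only on the size of the bundle.*

*Proof.* Fix $d$ and $\alpha$. Take a ladder with $\rho=3/2$ and $\gamma=4/3$. Every agent of $G_\ell$ has the utility function
$$u(S)=\min_{k\in\{0,1,2,\dots\}}\Bigl(kz_\ell+2\max\{0,\,|S|-kz_\ell\}\Bigr).$$
This function is monotonic and satisfies $|S|\le u(S)\le2|S|$. It is also subadditive. Indeed, if $k$ and $k'$ attain the minimum for $S$ and $T$, then using $k+k'$ for $S\cup T$ gives a value of at most $u(S)+u(T)$.

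If $|S|\le z_\ell$, then taking $k=1$ shows that $u(S)\le z_\ell$. If $|S|\ge\frac43z_\ell$, then the expressions for $k=0$, $k=1$ and $k\ge2$ are at least $\frac83z_\ell$, $\frac53z_\ell$ and $2z_\ell$, respectively. So in this case $u(S)\ge\frac53z_\ell$.

Consider an allocation that satisfies (5) and is not slow. For some $\ell$, an agent of $G_\ell$ has at most $z_\ell$ resources, while an agent of $G_{\ell+1}$ has more than $\frac43z_\ell$. Every single resource is worth at most 2, so (5) gives
$$z_\ell+2d\ge\frac23\Bigl(\frac53z_\ell-2d\Bigr).$$
This means that $z_\ell\le30d$, which is false for large $h$. Thus every allocation satisfying (5) is slow, and Property 5 applies. ∎

## 6 Conclusion

For XOS utilities and arbitrary weights, SumAvg-envy-freeness up to one resource can always be combined with weighted proportional shares up to the value of one resource. It can alternatively be combined with one third of the maximum weighted Nash welfare. Among the concepts that scale envy by a function of the weight ratio, it is the strongest one that is attainable for this class. The best welfare factor lies between $1/3$ and $3^{-1/3}$, and we have not determined it.

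One further question concerns subadditive utilities. The proof of Theorem 4 uses a weight ratio that is not an integer, so it does not exclude the rounded function $\varphi(t)=1/\lceil1/t\rceil$. This function still requires Sum-envy-freeness toward all agents who are not heavier. Is it attainable for subadditive utilities?
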